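# Betting on Beliefs: When Is Plausibility Learning Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baltag, Rafiee Rad and Smets model an agent who learns an unknown distribution by multiplying plausibilities by likelihoods and believing the most plausible candidate. We ask when the distribution she believes is, after every sample, the predictive distribution of some Bayesian. We answer this for every finite set of outcomes and every prior that rules out no finite sample, with no smoothness assumption on the possible distributions, the plausibility map or the prior. The common prediction rules are exactly the rules given by products of integer powers of shifted event counts. If all distributions are possible and plausibility is continuous, the prior must be a Dirichlet-tree distribution. If plausibility is also symmetric, it must be a power of the multiplicative Centre of Mass, and the rule belongs to Carnap's continuum. Shannon Entropy never qualifies. In statistical terms, we determine the priors whose posterior means under multinomial sampling are penalised maximum likelihood estimates.

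## 1 Introduction

This paper determines where two accounts of learning from samples agree. Suppose that an agent watches a coin of unknown bias. In the account of Baltag, Rafiee Rad and Smets [1, 2], she gives each bias a *plausibility*, multiplies it by the likelihood of what she sees, and believes the bias that comes out on top. A Bayesian instead *averages* the biases against a posterior. The mechanisms differ, but can the two agents make the same predictions?

The question matters once the first agent bets on her beliefs. In every world she considers possible, the sequences HHT and HTH are equally likely. Yet if her plausibility is Shannon Entropy, and she predicts each toss with the bias she currently believes, she gives them probabilities of about $0.0746$ and $0.0741$. Buying a bet on the first and selling one on the second at these prices has negative expected value in every world. By de Finetti's theorem, she avoids all such discrepancies exactly when her predictions are those of a Bayesian.

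Agreement turns out to be very restrictive. Both agents must keep tallies of finitely many events, each started at a positive value, and predict by multiplying and dividing these tallies. Conversely, every such rule whose predictions sum to one arises from both accounts. We assume agreement only at actual samples, that is, at integer counts. The set of possible distributions, the plausibility map and the prior may be as irregular as one likes, and the main work is to derive an algebraic rule from these discrete data.

Section 2 fixes notation and recalls some standard facts. Section 3 states the classification. Section 4 makes it explicit for an agent who has excluded no distribution, and applies it to the two plausibility maps proposed in [1]. Section 5 discusses related work. The longer proofs are in the appendix.

## 2 Preliminaries and Notation

Let $O=\{1,\dots,d\}$, with $d\ge2$, be the set of outcomes. We write $M_O$ for the simplex of distributions on $O$, and $M_O^\circ$ for its strictly positive members. For $x\in\mathbb R^d$ and $S\subseteq O$, put $x_S=\sum_{i\in S}x_i$ and $|x|=x_O$. The unit vectors are $e_i$, logarithms of vectors are taken coordinatewise, and $\mu^x=\prod_i\mu_i^{x_i}$, with $0^0=1$. A sample is summarised by its counts $n\in\mathbb N^d$.

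A *frame* is a pair $(M,pla)$, where $M\subseteq M_O$ is a set of *worlds* and $pla:M\to[0,\infty)$ is not identically zero. A world is *most plausible after $n$* if it maximises $pla(\mu)\mu^n$ over $M$. This is the update rule of [1], but we drop the differentiability requirement made there.

A *prior* is a Borel probability measure $\pi$ on $M_O$. It is *regular* if every finite sample has positive probability, or equivalently if $\pi(M_O^\circ)>0$. For a regular prior and real $x\ge0$, put
$$Z(x)=\int\mu^x\,d\pi,\qquad d\pi_x=\frac{\mu^x\,d\pi}{Z(x)},\qquad P_i(x)=\frac{Z(x+e_i)}{Z(x)}.$$
Thus $P(n)$, the mean of the posterior $\pi_n$, is the Bayesian prediction after $n$. Expectation under $\pi_x$ is written $E_x$.

**Example 1.** The plausibility maps proposed in [1] are Shannon Entropy, $Ent(\mu)=-\sum_i\mu_i\log\mu_i$, and Centre of Mass, $\sum_i\log\mu_i$. Since the latter is negative, we use its exponential $CM(\mu)=\prod_i\mu_i$. For a coin, $Ent$ and $CM$ rank the biases in the same order.

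We use the following classical results, where $KL(q\|\mu)=q\cdot(\log q-\log\mu)$.

**Proposition 1.**

1. (de Finetti) Every exchangeable law on $O^{\mathbb N}$ is a mixture of i.i.d. laws under a unique prior.
2. (Pinsker) $KL(q\|\mu)\ge\frac12\|q-\mu\|^2$.
3. (Dirichlet) For $\xi\in\mathbb R^\ell$ and an integer $K\ge1$, some integer $1\le h\le K^\ell$ puts every coordinate of $h\xi$ within $1/K$ of an integer.
4. (Kronecker) For $q\in\mathbb R^d$, let $V_q$ be the orthogonal complement of $\{k\in\mathbb Z^d:k\cdot q=0\}$. The closure of $\mathbb Z^d+[0,\infty)q$ is $\mathbb Z^d+V_q$.
5. (Blaschke) A bounded holomorphic function on $\operatorname{Re}z>0$ that vanishes at all large integers is zero.

**Proposition 2.** Let $m\ge2$ and $h\ge1$ be integers, let $x\in\mathbb R^d$, and put $\Gamma=h(\lfloor x/h\rfloor+\{0,\dots,m-1\}^d)$. If $f$ is smooth on the cube spanned by $\Gamma$, then
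$$\|f(x)\|+h\|Df(x)\|\le C_{m,d}\Big(\max_\Gamma\|f\|+h^m\sup\|D^mf\|\Big),$$
where the supremum is over that cube. This also holds in dimension one.

**Proof.** Rescale to $h=1$ and replace $f$ by its Taylor polynomial of degree $m-1$. On such polynomials the maximum over $\Gamma$ is a norm, and all norms are equivalent. ∎

## 3 Bayesian Plausibility Frames

**Definition 1 (Matching).** A frame *matches* a regular prior $\pi$ if, for every $n\in\mathbb N^d$, the prediction $P(n)$ is a most plausible world after $n$. A frame is *Bayesian* if it matches some regular prior.

Ties are allowed, and $\pi$ need not be supported on $M$. The definition also covers the frames of [1] in which maxima are not attained. There $pla$ is continuous on $M_O$, so an agent who believes every neighbourhood of $P(n)$ has $P(n)$ as a most plausible world in the closure of $M$.

**Definition 2 (Tally rules).** A *tally rule* is a rational map $Q=(Q_1,\dots,Q_d)$ of the form
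$$Q_i(x)=\lambda_i\prod_{j:\ i\in S_j}(x_{S_j}+\alpha_j)^{\varepsilon_j},\qquad\text{with}\quad\sum_iQ_i\equiv1.\tag{1}$$
Here $j$ ranges over a finite set, $\emptyset\ne S_j\subseteq O$, $\varepsilon_j\in\mathbb Z$, and $\alpha_j,\lambda_i>0$. We put
$$\Omega_Q=\{x\in\mathbb R^d:x_{S_j}+\alpha_j>0\text{ for all }j\},\qquad pla_Q(\mu)=\prod_j\mu_{S_j}^{\varepsilon_j\alpha_j}.$$

Here are three examples.

- (a) The Dirichlet rule is $Q_i(n)=(n_i+\alpha_i)/(|n|+|\alpha|)$. It has $pla_Q(\mu)=\mu^\alpha$.
- (b) If outcomes are cells of a table, multiply a Dirichlet rule for the row by one for the column. This agent treats the two attributes as independent.
- (c) Toss three coins and report which of the patterns HHH, TTT, TH∗, ∗TH, H∗T occurred. These patterns partition the eight possibilities. Estimate each coin by Laplace's rule from the reports that show it, and multiply the estimates for the coins shown in a pattern.

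**Theorem 1.**

(a) If a frame $(M,pla)$ matches a regular prior, then there are a tally rule $Q$ and a constant $C>0$ such that, for all $n\in\mathbb N^d$,
$$P(n)=Q(n)\qquad\text{and}\qquad pla(Q(n))=C\,pla_Q(Q(n)).$$

(b) Every tally rule $Q$ is the prediction rule of a unique regular prior. For every $x\in\Omega_Q$, the distribution $Q(x)$ is the unique maximiser of $pla_Q(\mu)\mu^x$ over $Q(\Omega_Q)$. In particular, the frame $(Q(\Omega_Q),pla_Q)$ matches this prior.

**Proof.** See appendix. ∎

Part (a) determines plausibility on the worlds $P(n)$. Lowering the plausibility of any other world preserves matching, so it cannot be determined there.

**Example 1 (continued).** In $(M_O,CM)$ the most plausible world after $n$ has coordinates $(n_i+1)/(|n|+d)$. This is Laplace's rule, so the frame matches the uniform prior.

## 4 Frames of Radical Uncertainty

When the agent considers all distributions possible, the identity in (1) can be solved explicitly.

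**Definition 3 (Trees).** A *tree* is a family of non-empty subsets of $O$ that contains $O$ and the singletons, and in which any two members are nested or disjoint. For a member $S\ne O$, its *parent* $S^+$ is the smallest member properly containing it. Given weights $a_S>0$ for the members $S\neq O$, the *tree plausibility* is
$$\prod_{S\ne O}(\mu_S/\mu_{S^+})^{a_S},$$
extended continuously by zero to the boundary of $M_O$. Under the corresponding *Dirichlet-tree prior* [4, 12], the vectors of conditional probabilities $\mu_S/\mu_{S^+}$ at the different parents are independent and Dirichlet distributed, with parameters $a_S$.

**Theorem 2.** Each tree plausibility on $M_O$ matches the corresponding Dirichlet-tree prior. Conversely, suppose that $(M,pla)$ matches a regular prior $\pi$, and that either $\{\mu\in M:pla(\mu)>0\}$ or the support of $\pi$ has non-empty interior in $M_O$. Then $\pi$ is a Dirichlet-tree prior, the worlds $P(n)$ are dense in $M_O$, and on them $pla$ is proportional to the corresponding tree plausibility.

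**Proof.** See appendix. ∎

**Corollary 1.** If $pla$ is continuous, the frame $(M_O,pla)$ is Bayesian if and only if $pla$ is proportional to a tree plausibility.

**Proof.** Such a map is positive on an open set, and is determined by its values on a dense set. ∎

**Corollary 2.** Let $pla$ be continuous and invariant under permutations of the outcomes. Then $(M_O,pla)$ is Bayesian if and only if $pla$ is proportional to $CM^\alpha$ for some $\alpha>0$. The agent then follows Carnap's rule $(n_i+\alpha)/(|n|+d\alpha)$.

**Proof.** Write a tree plausibility as $\prod_{S\ne O}\mu_S^{\gamma_S}$. The exponents are unique, since the hyperplanes $\mu_S=0$ are distinct. Symmetry therefore makes $\gamma_S$ depend only on the size of $S$. For each size strictly between $1$ and $d$, there are two sets of that size that are neither nested nor disjoint. Hence only singletons have non-zero exponents. The converse is example (a). ∎

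**Example 1 (continued).** The frame $(M_O,Ent)$ is not Bayesian for any $d$. For $d\ge3$, entropy does not vanish on the whole boundary. For $d=2$, it behaves like $-s\log s$ as the bias $s$ tends to zero, so it is not proportional to a power of $s(1-s)$. Thus two maps can induce the same initial ranking while only one is Bayesian.

The second kind of update in [1] shrinks $M$ in response to higher-order information, such as "red is more likely than green". The next result shows that such information can make Bayesian prediction impossible, however the prior is chosen afterwards.

**Corollary 3.** If $pla$ is positive on a non-empty open subset of $M_O$, but $M$ is not dense in $M_O$, then $(M,pla)$ is not Bayesian.

**Proof.** Otherwise $M$ would contain the dense set of Theorem 2. ∎

## 5 Conclusion and Comparison with Other Work

Plausibility maximisation and regular Bayesian prediction have exactly the tally rules in common. Under radical uncertainty these are the Dirichlet-tree rules. In lower dimensions our description retains the identity in (1), and we have not given a combinatorial list of its solutions.

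The closest work we know is that of Okudo and Yano [13], which extends that of Ghosh and Liu [7]. For smooth models and priors, they give conditions under which the posterior mean for one prior agrees with the posterior mode for another up to $o_p(1/N)$, where $N$ is the sample size. They also exhibit exact agreement in some conjugate examples. For multinomial sampling, Theorem 1 classifies exact agreement without assuming smoothness, or even a parametric model.

Gribonval [8] showed that under Gaussian noise *every* posterior mean is a penalised least squares estimate. Gribonval and Nikolova [9] extended this to other noise models, and asked about the Poisson case with the likelihood itself as data term. Our question is the multinomial analogue of theirs, and the answer is far more rigid than in the Gaussian case. Like them, we represent a maximiser as a subgradient of a convex potential.

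Dirichlet priors have been characterised by Johnson's sufficientness postulate [14] and by linearity of the posterior mean [5]. Both conditions restrict the form of the prediction rule in advance, and Johnson's is vacuous for two outcomes. Corollary 2 assumes no such form and includes the coin. That Dirichlet-tree priors *do* match is an elementary consequence of their known conjugacy; the contribution of Theorem 2 is its converse. Bartlett et al. [3] solved an exchangeability problem of a similar kind for a different predictor, sequential normalised maximum likelihood, in one-dimensional exponential families.

Formula (1) is a shifted Horn–Kapranov parametrisation whose linear forms have coefficients $0$ and $1$. Huh [10] proved that rational maximum likelihood estimators have Horn–Kapranov form, and Duarte, Marigliano and Sturmfels [6] developed this for statistical models. Mano [11] relates such estimators to minimum variance unbiased estimation. The classifications in [10, 6] start from rationality, whereas here it is the main thing to be proved. We also borrow two standard devices: straight characteristics from Hamilton–Jacobi theory, and asymptotic free trajectories from classical scattering theory.

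## Appendix

### Proof of Theorem 1(b)

Predicting successively with $Q$ gives a sequence with counts $n$ the probability
$$\lambda^n\prod_j\big[\alpha_j(\alpha_j+1)\cdots(\alpha_j+n_{S_j}-1)\big]^{\varepsilon_j}>0.$$
This depends only on $n$, so de Finetti's theorem supplies a unique prior, which is regular.

Write $L_j=x_{S_j}+\alpha_j$. On the open convex set $\Omega_Q$, put
$$U_Q(x)=x\cdot\log\lambda+\sum_j\varepsilon_j(L_j\log L_j-L_j),$$
so that $\nabla U_Q=\log Q$. Differentiating $\sum_iQ_i=1$ gives $(D^2U_Q)Q=0$, and hence $(DQ)Q=0$. So $Q$ is constant on its integral curves:
$$Q(x+tQ(x))=Q(x)\qquad(t\ge0).\tag{2}$$
Differentiating in $x$ gives
$$DQ(x+tQ(x))\,\big(I+t\,DQ(x)\big)=DQ(x).\tag{3}$$
If $(I+tDQ(x))w=0$, then (3) gives $DQ(x)w=0$, and so $w=0$. Thus $I+tDQ(x)$ is invertible for all $t\ge0$, and $DQ=\operatorname{diag}(Q)D^2U_Q$ has no negative eigenvalue. It is similar to $\operatorname{diag}(Q)^{1/2}(D^2U_Q)\operatorname{diag}(Q)^{1/2}$, so $U_Q$ is convex.

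Letting $t\to\infty$ in (2) shows that
$$\sum_{j:\ i\in S_j}\varepsilon_j=0\quad\text{for each }i.\tag{4}$$
Consequently $U_Q-x\cdot\nabla U_Q=\sum_j\varepsilon_j\alpha_j(\log L_j-1)$. The left side is constant along the rays in (2). Letting $t\to\infty$ again gives $\sum_j\varepsilon_j\alpha_j=0$ and
$$U_Q(x)-x\cdot\nabla U_Q(x)=\log pla_Q(Q(x)).\tag{5}$$
For $x,z\in\Omega_Q$, convexity now yields
$$\log\big(pla_Q(Q(z))\,Q(z)^x\big)=U_Q(z)+(x-z)\cdot\nabla U_Q(z)\le U_Q(x).$$
Equality holds at $z=x$, and equality forces $\nabla U_Q(z)=\nabla U_Q(x)$. ∎

### Lemmas for Theorem 1(a)

Fix a frame and a regular prior that match. Since $P(0)$ maximises $pla$, we may normalise so that $pla\le pla(P(0))=1$. For $x\ge0$ put
$$F=\log Z,\qquad v=\log P,\qquad G(x)=\sup_{\mu\in M\cap M_O^\circ}\big(\log pla(\mu)+x\cdot\log\mu\big).$$
Both $F$ and $G$ are convex, non-increasing in each coordinate, and lie between $-C(1+|x|)$ and $0$. Also $v_i(x)=F(x+e_i)-F(x)$. Call $q\in M_O^\circ$ *optimal at $x$* if
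$$G(z)\ge G(x)+(z-x)\cdot\log q\quad\text{for all }z\ge0.$$

A *cone* is a set $\mathcal C_\delta=\{x:x_i>\delta|x|>0\text{ for all }i\}$, with $\delta>0$. We write $N=|x|$. Estimates are for $N\to\infty$ and are uniform on each cone. A statement about *far* points holds in each cone once $N$ is large enough. Constants may depend on the cone, and each argument may enlarge the cone finitely many times. A smooth function is *negligible* if it and each of its derivatives are $O(N^{-k})$ for every $k$.

The plan is as follows. Optimal distributions stay optimal along straight rays. The smooth map $P$ is known to be optimal only at lattice points, but Lemmas 2–5 show that it differs negligibly from a map satisfying (2). Lemmas 6 and 7 show that this map is rational.

**Lemma 1.**

1. $P(n)$ is optimal at $n\in\mathbb N^d$, and some $q$ is optimal at each $x>0$.
2. On the far part of a cone, $F$ and $G$ are Lipschitz, and $P(x)$ and all $q$ optimal at $x$ stay in a compact subset of $M_O^\circ$.
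3. If $q$ is optimal at $x$ and $q'$ at $x'$, then $(\log q'-\log q)\cdot(x'-x)\ge0$.
4. If $q$ is optimal at $x$ and $t\ge0$, then $q$ is optimal at $x+tq$, and $G(x+tq)=G(x)+t\,q\cdot\log q$.
5. If $q$ is optimal at $x$ and $q'$ at $x+tq+w$, with $t>0$ and $q,q'$ in a fixed compact subset of $M_O^\circ$, then $\|q'-q\|\le C\|w\|/t$.

**Proof.** (1) The first claim follows from matching. For $x>0$, a maximising sequence for $G(x)$ stays away from the boundary, since $pla\le1$. Any limit point is optimal.

(2) Comparing $x$ with $x-\frac12x_ie_i$ shows that a subgradient $y$ of $G$ at $x$ satisfies $2G(x)/x_i\le y_i\le0$. The same holds for $F$.

(3) Add the two defining inequalities.

(4) Since $q\cdot\log\mu\le q\cdot\log q$ for every $\mu$, we have $G(x+tq)\le G(x)+t\,q\cdot\log q$. So the affine minorant that touches $G$ at $x$ also touches it at $x+tq$.

(5) Part 3 gives $t\,KL(q\|q')\le w\cdot(\log q'-\log q)$. Apply Pinsker's inequality. ∎

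**Lemma 2.** For all integers $k\ge1$,
$$E_x\|\log\mu-v(x)\|^k=O(N^{-k/2}),\qquad D^kv,\ D^kP=O(N^{-(k+1)/2}).$$
Moreover, $Dv=D^2F+O(N^{-3/2})$.

**Proof.** *Step 1: a fixed share of the posterior lies near its mean.* Put $W=G-F$. At lattice points, optimality of $P(n+e_i)$ gives
$$W(n+e_i)-W(n)\le v_i(n+e_i)-v_i(n).$$
This telescopes, so $W$ rises by at most $O(1)$ along any increasing coordinate segment of far lattice points in a cone. Let $p=P(n)$ and $N=|n|$. Joining $n$ to $\lceil n+Np\rceil$ by $d$ such segments gives $W(n+Np)-W(n)\le C$. By Lemma 1(4),
$$E_n\,e^{-N\,KL(p\|\mu)}=e^{W(n)-W(n+Np)}\ge e^{-C}.$$
By Pinsker's inequality, there are constants $c,C_0>0$ such that
$$\pi_n\big(\|\log\mu-v(n)\|\le r\big)\ge c,\qquad r=C_0/\sqrt N.\tag{6}$$

*Step 2: the mean moves slowly.* Fix $i$. For integers $|s|\le\sqrt N$, write $\nu_s=\pi_{n+se_i}$ and $y_s=v_i(n+se_i)$, and let $Y=\log\mu_i$. The sequence $y_s$ is bounded and non-decreasing, and $d\nu_{s+1}/d\nu_s=e^{Y-y_s}$. Adjust the constants so that (6) holds at all these points with the same $r$. For $s\le s'$, changing measure gives
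$$\nu_s(|Y-y_{s'}|\le r)\ge c\exp\big(-(s'-s)(r+y_{s'}-y_s)\big).$$
Here $(s'-s)r=O(1)$. Disjoint intervals have total mass at most one, so there is a constant integer $m\geq2$ with the following property:

(∗) If $s_1<\dots<s_m$ and successive values $y_{s_l}$ differ by more than $2r$, then $(s_m-s_1)(y_{s_m}-y_{s_1})>1$.

Let $\sigma_s^2$ be the variance of $\mu_i$ under $\nu_s$. Then $y_{s+1}-y_s=\log(1+\sigma_s^2e^{-2y_s})$ is comparable to $\sigma_s^2$. The formula for $d\nu_{s+1}/d\nu_s$ gives, for any $\eta>0$,
$$\sigma_{s+1}^2\le C\sigma_s^2,\qquad \sigma_s^2\le\eta^{-1}\sigma_{s+1}^2+\nu_s(\mu_i<\eta).$$
For a small fixed $\eta$, the last term is at most $\eta^{n_i+s}/Z(n+se_i)\le1/N$. Hence the numbers $J_s=y_{s+1}-y_s+1/N$ change by at most a constant factor $C_1>1$ at each step. Their minimum is $O(N^{-1/2})$, because $y_s$ is bounded.

Suppose that some $J_s$ exceeds $K/\sqrt N$, where $K$ is a large constant. Then some $J_s$ lies in $[K/\sqrt N,\,C_1K/\sqrt N]$. Next to it there are $m$ consecutive increments, each larger than $2r$ and at most $C_1^{m+1}K/\sqrt N$. For large $N$ this contradicts (∗). So every increment is $O(N^{-1/2})$.

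Now start at the left end of the window, and repeatedly move to the first index at which $y_s$ has risen by more than $2r$. Each move raises $y_s$ by $O(N^{-1/2})$. By (∗), any $m-1$ successive moves cover at least a fixed multiple of $\sqrt N$ indices. So there are $O(1)$ moves, and $y_s-y_0=O(N^{-1/2})$ throughout the window.

*Step 3: moments and derivatives.* With $h=\lfloor\sqrt N\rfloor$, we obtain
$$E_ne^{h(Y-y_0)}=\exp\sum_{s=0}^{h-1}(y_s-y_0)=O(1),\qquad E_ne^{-h(Y-y_0)}=\exp\sum_{s=-h}^{-1}(y_0-y_s)=O(1).$$
For real $x$ we have $\pi_x\le C\pi_{\lfloor x\rfloor}$. So the $k$-th absolute central moments of $\log\mu$ under $\pi_x$ are $O(N^{-k/2})$. The derivatives of $F$ are the joint cumulants of $\log\mu$, whence $D^kF=O(N^{-k/2})$ for $k\ge2$. All the claims now follow from $\nabla F=E_x\log\mu$, $v_i(x)=\int_0^1\partial_iF(x+se_i)\,ds$ and $P_i=e^{v_i}$. ∎

For $q$ optimal at $x$, define the *defect* $\rho(x,q)=q-P(x)$.

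**Lemma 3.** If $q$ is optimal at $x$, then $\rho(x,q)=O(1/N)$ and $DP(x)q=O(N^{-1.99})$.

**Proof.** Put $y=\log q-v(x)$. Choose a lattice point $n$ with $n_i-x_i\in[1,2]$ when $y_i\ge0$, and $n_i-x_i\in[-2,-1]$ otherwise. By Lemmas 1(3) and 2,
$$\|y\|\le y\cdot(n-x)\le(v(n)-v(x))\cdot(n-x)=O(1/N).$$
This proves the first claim.

By Lemma 1(4), it follows that $f(t)=P(x+tq)-q$ is $O(1/N)$ for $0\le t\le N$. The measure $\pi_{x+tq}$ is proportional to $e^{-t\,KL(q\|\mu)}\pi_x$. So $f^{(m)}(t)$ is, up to sign, the joint cumulant under $\pi_{x+tq}$ of $\mu$ and $m$ copies of $KL(q\|\mu)$. With $u=\log\mu-\log q$, whose coordinates are bounded above,
$$KL(q\|\mu)=\sum_iq_i(e^{u_i}-1-u_i)\le C\|u\|^2.$$
Lemma 2 and the first claim therefore give $f^{(m)}=O(N^{-m})$. Apply Proposition 2 at $t=0$, with $m=100$ and $h=\lfloor N^{0.99}\rfloor$. ∎

Call $(x,q)$ a *lattice pair* if $q=P(n)$ and $x=n+tq$ for some $n\in\mathbb N^d$ and $t\ge0$. In such a pair $q$ is optimal at $x$.

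**Lemma 4.** On lattice pairs, $\rho(x,q)=O(N^{-k})$ for every $k$. The vector field $A=(DP)P$ is negligible.

**Proof.** *Step 1: comparing two scales.* Let $q$ be optimal at $x$, and fix $T\in[N,N^{1.1}]$. Put $\Phi(z)=z+TP(z)$ and $R=P\circ\Phi-P$, for $z$ in a cone with $|z|$ comparable to $N$. Then $\Phi(z)$ lies in a cone and has size comparable to $T$. By Lemma 2, a chain rule term of $D^k(P\circ\Phi)$ containing $(D^lP)\circ\Phi$, where $1\le l\le k$, has size
$$O\big(T^{-(l+1)/2}\,T^lN^{-(k+l)/2}\big).$$
Hence $D^kR=O(N^{-2k/5})$. At lattice points,
$$R(n)=-\rho(n+TP(n),P(n))=O(1/T).$$
Proposition 2, with $h=\lfloor N^{1/3}\rfloor$ and $m$ large, gives $DR(x)=o(1/T)$. Since
$$\big(I-T\,DP(\Phi(x))\big)\big(I+T\,DP(x)\big)=I-T\,DR(x),$$
the first factor has an inverse of norm $O(T/N)$.

Write $\rho=\rho(x,q)$, so that $x+Tq=\Phi(x)+T\rho$. Taylor expansion of $P$ at $\Phi(x)$ gives
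$$\big(I-T\,DP(\Phi(x))\big)\rho=R(x)+\rho(x+Tq,q)+O(T^{1/2}\|\rho\|^2).$$
After inversion, the last term is $O(T^{3/2}N^{-2}\|\rho\|)=o(\|\rho\|)$, so it can be absorbed. Estimate $R(x)$ by Proposition 2 with $h=1$. For each fixed $m$, and the corresponding grid $\Gamma$ of $m^d$ lattice points near $x$, we obtain
$$N\|\rho(x,q)\|\le CT\Big(\|\rho(x+Tq,q)\|+\max_{n\in\Gamma}\|\rho(n+TP(n),P(n))\|\Big)+CN^{1.1-2m/5}.\tag{7}$$

*Step 2: a first improvement.* Let $q=P(n_0)$ and $x=n_0+tq$, so that $t\le N$. Take $m=6$, $\ell=d(6^d+1)$ and $\kappa=0.05/\ell$. Apply Dirichlet's theorem to all the coordinates of the vectors $N^{1.05}P(n)$, for $n\in\Gamma\cup\{n_0\}$. It gives a single $T\in[N^{1.05},N^{1.1}]$ such that each $n+TP(n)$ is within $O(N^{-\kappa})$ of a lattice point $n'$.

By Lemmas 1(5) and 2, both $P(n)$ and $P(n+TP(n))$ are within $O(N^{-\kappa}/T)$ of $P(n')$. Thus
$$\rho(n+TP(n),P(n))=O(N^{-\kappa}/T)\qquad(n\in\Gamma\cup\{n_0\}).$$
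By Lemma 3, moving from $n_0+Tq$ to $x+Tq$ changes the defect by $O(NT^{-1.99})=O(N^{-0.03}/T)$. As $\kappa<0.03$, inequality (7) gives $\rho(x,q)=O(N^{-1-\kappa})$.

*Step 3: iteration.* Suppose that $\rho=O(N^{-1-\beta})$ on lattice pairs, in every cone. All the pairs on the right of (7) are lattice pairs when $(x,q)$ is one. Taking $T=N^{1.1}$ and $m$ large gives $\rho=O(N^{-1-1.1\beta})$. Starting from $\beta=\kappa$, this proves the first claim.

Apply Proposition 2, with $h=1$ and $m$ large, to $t\mapsto P(n+tP(n))-P(n)$. Its derivative at zero is $A(n)$, which is therefore $O(N^{-k})$ for all $k$. Since $D^mA=O(N^{-m/2})$, Proposition 2 extends this bound to all far points, and then successively to each derivative of $A$. ∎

**Lemma 5.** There is a smooth map $Q$ with values in $M_O^\circ$, defined at all far points, such that $Q-P$ is negligible and (2) holds for far $x$.

**Proof.** Let $X(t,x)$ solve $\dot X=P(X)$ with $X(0,x)=x$. Then $|X|=N+t$ and $\ddot X=A(X)$. Choose $\delta$, uniformly on the given cone, with $x,P(x)\in\mathcal C_\delta$. While $X$ stays in $\mathcal C_{\delta/2}$, we have $\dot X=P(x)+O(1/N)$. So for far $x$ it never leaves $\mathcal C_{\delta/2}$.

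Since $DP(X)=O(1/(N+t))$, Gronwall's inequality and induction bound each $x$-derivative of $X$ by a power of $N+t$. Put
$$q_\infty(x)=P(x)+\int_0^\infty A(X)\,dt,\qquad b(x)=x-\int_0^\infty tA(X)\,dt.$$
By Lemma 4 these maps are smooth, and $q_\infty-P$ and $b-\mathrm{id}$ are negligible. They are the limits of $\dot X$ and of $X-tq_\infty$, so for $s\ge0$,
$$q_\infty(X(s,x))=q_\infty(x),\qquad b(X(s,x))=b(x)+s\,q_\infty(x).$$
By the contraction principle, each far point has a unique preimage under $b$ within distance one. This inverse is smooth and differs negligibly from the identity. The map $Q=q_\infty\circ b^{-1}$ has the required properties. ∎

As before, (2) implies (3), the invertibility of $I+tDQ(x)$ for $t\ge0$, and $(DQ)Q=0$. Let $\mathcal D=\{x\in\mathcal C_\delta:|x|>N_0\}$ be a sufficiently far part of a cone. It is open and convex.

**Lemma 6.** On $\mathcal D$ we have $\log Q=\nabla U$ for a smooth function $U$. Moreover, put
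$$U_T(x)=G(x+TQ(x))-T\,Q(x)\cdot\log Q(x).$$
Then $U_T(x)-U_T(x')\to U(x)-U(x')$ for all $x,x'\in\mathcal D$, as the integer $T$ tends to infinity.

**Proof.** Write $q=Q(x)$ and $x_T=x+Tq$. Choose $q_T$ optimal at $x_T$, and put $y_T=T(\log q_T-\log q)$. By Lemmas 3 and 5, $y_T$ is bounded, locally uniformly in $x$. The function $U_T$ is locally Lipschitz. Wherever it is differentiable, comparison with the affine minorant of $G$ at $x_T$ gives
$$\nabla U_T(x)=\log q+\big(T^{-1}I+DQ(x)\big)^{\!\top}y_T.$$
It suffices to show that $y_T\to0$ for almost every $x$. Both claims then follow from the Arzelà–Ascoli and dominated convergence theorems.

For each $k\in\mathbb Z^d$, the set where $k\cdot Q=0$ but $D(k\cdot Q)\ne0$ is null. Hence, for almost every $x$, the range of $DQ(x)$ lies in the space $V_q$ of Proposition 1(4). Fix such an $x$. Given any subsequence, pass to a further one along which
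$$y_T\to y,\qquad T\,D^2F(x_T)\to H,\qquad -x_T\to\xi\pmod{\mathbb Z^d}.$$
We must show that $y=0$.

The matrix $H$ is symmetric, and $T\,DQ(x_T)\to\operatorname{diag}(q)H$ by Lemmas 2 and 5. Thus $Hq=0$, and by (3) the range of $\operatorname{diag}(q)H$ lies in $V_q$. This range is a complement of $\ker H$, so
$$V_q+\ker H=\mathbb R^d.\tag{8}$$

For $w\in\xi+\mathbb Z^d$, choose lattice points $n_T$ with $n_T-x_T\to w$. Then $T(v(n_T)-\log q)\to Hw$. For fixed $t\ge0$, apply Lemma 1(3) at $x_T$ and $n_T+tP(n_T)$, multiply by $T$, and pass to the limit. This gives $(Hw-y)\cdot(w+tq)\ge0$. Since $Hq=0$, Kronecker's theorem yields
$$(Hs-y)\cdot s\ge0\qquad\text{for all }s\in\Sigma:=\xi+\mathbb Z^d+V_q.$$

Fix $u\in\mathbb R^d$. The vectors $z\in\ker H$ with $u+z\in\Sigma$ come within a bounded distance of every $z_0\in\ker H$. To see this, round $u+z_0$ to $\xi+\mathbb Z^d$ and split the rounding error according to (8). Each such $z$ satisfies
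$$y\cdot z\le u\cdot Hu-y\cdot u.$$
So the functional $z\mapsto y\cdot z$ is bounded above on $\ker H$, and hence vanishes there. Therefore $y\cdot u\le u\cdot Hu$ for every $u$. Taking $u$ to be a small positive multiple of $y$ gives $y=0$. ∎

**Lemma 7.** At far points, $Q$ is a rational map of the form (1), with $\lambda_i>0$, $\varepsilon_j\in\mathbb Z$ and $\alpha_j\in\mathbb R$.

**Proof.** *Step 1: derivatives are rational along rays.* Write $\Phi_t(x)=x+tQ(x)$. For any smooth $f$,
$$(Df)\circ\Phi_t=D(f\circ\Phi_t)\,(I+tDQ)^{-1}.$$
Start from $(\log Q)\circ\Phi_t=\log Q$ and use induction. Every derivative of $\log Q$, evaluated at $\Phi_t(x)$, is a polynomial in $t$ with coefficients smooth in $x$, divided by a power of $\det(I+tDQ(x))$. The matrix $DQ=\operatorname{diag}(Q)D^2U$ has real eigenvalues. So these rational functions of $t$ have only real poles.

*Step 2: a differential equation.* For $i\ne k$, both $v_k(x+e_i)-v_k(x)$ and $v_i(x+e_k)-v_i(x)$ equal the mixed second difference of $F$. Replace $v$ by $\nabla U$ and subtract the two expressions. The result is negligible, and equals
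$$\iint_{s,s'\ge0,\ s+s'\le1}f(x+se_i+s'e_k)\,ds\,ds',\qquad f=\partial_i\partial_k(\partial_i-\partial_k)U.$$
Comparing an integrand with its average gives, for all $l\ge0$ and all $m$,
$$\|D^lf(x)\|\le O(N^{-m})+\sup_{\|z-x\|\le1}\|D^{l+1}f(z)\|.$$
Since $D^lf=O(N^{-l/2})$, iteration shows that $f=O(N^{-m})$ for every $m$. By Step 1, $f$ is rational along rays, so it vanishes:
$$\partial_i^2\partial_kU=\partial_i\partial_k^2U\qquad\text{for all }i,k.\tag{9}$$

*Step 3: event counts appear.* By (9), a partial derivative of $U$ depends only on its order and on the set of variables that occur in it. For $\emptyset\ne S\subseteq O$, let $U^{[S]}$ be the derivative of order $d$ with variable set $S$, and put
$$h_S=\sum_{S'\supseteq S}(-1)^{\#(S'\setminus S)}\,U^{[S']}.$$
The derivative $\partial_iU^{[S']}$ depends only on $S'\cup\{i\}$. Hence $\partial_ih_S$ is the same for all $i\in S$. It is zero for $i\notin S$, because the terms cancel in pairs. As $\mathcal D$ is convex, $h_S$ is a function of $x_S$ alone.

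Take the cone large enough to contain the tail of one of the rays in (2). By Step 1, for large arguments $h_S$ is a rational function with real poles. Increase $N_0$ accordingly, and choose $g_S$ with $g_S^{(d)}=h_S$. Möbius inversion shows that all derivatives of order $d$ of $U-\sum_Sg_S(x_S)$ vanish. With $r_S=\exp g_S'$, it follows that
$$Q_i(x)=e^{c_i(x)}\prod_{S\ni i}r_S(x_S)$$
for some real polynomials $c_i$.

*Step 4: the exponents are integers.* All these factors continue analytically along paths in $\mathbb C^d$ that avoid the finitely many hyperplanes $x_S=s_0$, where $s_0$ is a pole of $h_S$. The identity $\sum_iQ_i=1$ persists. Fix one such hyperplane, and continue into a ball centred on it that meets none of the others. There the identity reads
$$r_S(x_S)B_1(x)+B_2(x)=1,$$
with $B_1$ and $B_2$ holomorphic on the whole ball. We have $B_1\not\equiv0$, since $B_1$ is a continuation of the positive function $Q_S/r_S$.

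Restrict to a complex line through the centre, transverse to the hyperplane, on which $B_1\not\equiv0$. This shows that the branch of $r_S$ extends meromorphically to $s_0$. So $g_S''=r_S'/r_S$ has at most a simple pole there, with integer residue. This identifies the principal part of the rational function $h_S$ at each of its poles. Integrating, $g_S'$ is a polynomial plus an integer combination of the functions $\log(s-s_0)$.

Thus $Q_i$ has the form (1), with the exponential of a real polynomial in place of $\lambda_i$. Since $\log Q_i$ is bounded on $\mathcal D$, that polynomial is $O(\log N)$ on $\mathcal D$, and hence constant. The far parts of different cones overlap, so they give the same rational map. ∎

### Proof of Theorem 1(a)

Take $Q$ as in Lemma 7, with the pairs $(S_j,\alpha_j)$ distinct and all $\varepsilon_j\ne0$. Let $n\in\mathbb N^d$ and $p=P(n)$. By Lemmas 4 and 5, the rational function $t\mapsto Q(n+tp)-p$ decays faster than every power of $t$. Hence
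$$Q(n+tp)=p\quad\text{identically in }t.\tag{10}$$
In particular, $Q(n)=P(n)$ whenever no $n_{S_j}+\alpha_j$ vanishes.

Next we show that $\alpha_j>0$. Write $Q_i=A_i/B_i$ with polynomials $A_i,B_i$, and let $Z^\circ(z)=\int_{M_O^\circ}\mu^z\,d\pi$. This agrees with $Z$ at positive real points. For large $m$, the function
$$\frac{B_i(z)Z^\circ(z+e_i)-A_i(z)Z^\circ(z)}{\prod_k(1+z_k)^m}$$
is bounded and holomorphic on $\{\operatorname{Re}z_k>0\text{ for all }k\}$. It vanishes at all lattice points whose coordinates are large. By Proposition 1(5), applied one variable at a time, it is zero.

So on the open orthant $Q_i(x)=Z^\circ(x+e_i)/Z^\circ(x)$, and the right side is continuous and positive on the closed orthant. If $\alpha_j<0$, then $Q_i$ has a zero or a pole in the open orthant for $i\in S_j$, which is impossible. The factors of $Q_i$ with $\alpha_j=0$ therefore multiply to a homogeneous rational function with a finite non-zero limit at the origin within the orthant. Such a function is constant, so there are no such factors. Thus $Q$ is a tally rule, and $P(n)=Q(n)$ for all $n\in\mathbb N^d$.

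Finally, let $x=n+tp$ be far. By (10) and Lemma 1(4), $U_T(x)=G(x)$ for every $T$. Any two of the rays $n+tP(n)$ eventually lie in a common domain $\mathcal D$, where we may take $U=U_Q$ in Lemma 6. That lemma shows that $G-U_Q$ has the same constant value $c$ on the tails of all these rays. By matching, Lemma 1(4) and (5),
$$\log pla(p)=G(n)-n\cdot\log p=G(x)-x\cdot\log p=c+\log pla_Q(p).\qquad∎$$

### Proof of Theorem 2

For a tree plausibility,
$$pla(\mu)\,\mu^x=\prod_{S\ne O}(\mu_S/\mu_{S^+})^{x_S+a_S}.\tag{11}$$
The conditional probability vectors at the different parents vary freely. So when all exponents are positive, the unique local maximum in $M_O^\circ$ is global and is given by
$$\frac{\mu_S}{\mu_{S^+}}=\frac{x_S+a_S}{\sum_{S':\,S'^+=S^+}(x_{S'}+a_{S'})}.\tag{12}$$
For $x=n$ this is also the Dirichlet-tree prediction, because the posterior again consists of independent Dirichlet vectors. This proves the first claim.

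For the converse, let $Q$ be the tally rule given by Theorem 1(a). By (4), the limit $Q^\infty(x)=\lim_{t\to\infty}Q(tx)$ exists for $x>0$, and is rational and homogeneous of degree zero. Let $\mu=n/|n|\in M_O^\circ$. If $pla(\mu)>0$, then for positive integers $t$, matching gives
$$t|n|\,KL(\mu\|P(tn))\le\log\frac{pla(P(0))}{pla(\mu)}.$$
If instead $\mu$ is in the support of $\pi$, then $\pi_{tn}\propto e^{-t|n|KL(\mu\|\cdot)}\pi$ concentrates at $\mu$. In either case $Q^\infty(\mu)=\mu$. By hypothesis this holds at all rational points of an open set, so $Q^\infty(x)=x/|x|$ identically. In particular, the worlds $P(n)$ are dense, and
$$Q_i(tx)=\frac{x_i}{|x|}\prod_{j:\ i\in S_j}\Big(1+\frac{\alpha_j}{t\,x_{S_j}}\Big)^{\varepsilon_j}.$$

Put $\gamma_S=\sum_{j:S_j=S}\varepsilon_j\alpha_j$. The coefficient of $t^{-2}$ in $\sum_iQ_i(tx)=1$ gives the rational identity
$$\sum_{S,S'\neq\emptyset}\gamma_S\gamma_{S'}\frac{x_{S\cap S'}}{x_Sx_{S'}}=\sum_j\frac{\varepsilon_j\alpha_j^2}{x_{S_j}}.\tag{13}$$
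Suppose that $S$ and $S'$ are neither nested nor disjoint. The only non-zero vectors with entries in $\{0,1\}$ in the span of their indicators are those two indicators. So at a generic point of the subspace $x_S=x_{S'}=0$, no other non-empty event has count zero. Multiplying (13) by $x_Sx_{S'}$ and evaluating at such a point gives $2\gamma_S\gamma_{S'}x_{S\cap S'}=0$. Hence $\gamma_S\gamma_{S'}=0$.

The sets with $\gamma_S\ne0$, together with $O$ and the singletons, therefore form a tree. With $a_S=\sum_{S'\subseteq S}\gamma_{S'}$, formula (11) holds for $pla_Q$. It remains to identify $Q$ and to show that the weights are positive.

As $t\to\infty$, the matrix $t\,DQ(tx)$ tends to the derivative of $x/|x|$, which has rank $d-1$. So there is a non-empty open set of points $x$ at which $Q(x)$ is interior to $Q(\Omega_Q)$ and all exponents in (11) are positive. By Theorem 1(b), $Q(x)$ is then a local maximum of (11), and so it is given by (12). Both expressions are rational, so they agree identically.

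Each member $S\ne O$ has a sibling $S'$. The ratio $(x_S+a_S)/(x_{S'}+a_{S'})=Q_S(x)/Q_{S'}(x)$ is positive on the closed orthant, which forces $a_S>0$. Thus $Q$ is a Dirichlet-tree rule, and $\pi$ is the corresponding prior by the uniqueness in de Finetti's theorem. The claim about $pla$ follows from Theorem 1(a). ∎
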